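\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{On the Outage Level of Interference Channels with Gradual Data Arrival: A Multi-Letter Characterization and Sharper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-user memoryless interference channels in which bits reach each transmitter gradually, the two streams start at random times, and there is neither feedback nor a common clock. Moshksar introduced the smallest achievable outage level $\epsilon(\lambda)$ at arrival rate $\lambda$ and gave an upper bound on it. For finite alphabets we determine the outage level exactly, by a multi-letter formula that allows unequal arrival rates. We do so both when the transmission rate must equal the arrival rate and when it need only be arbitrarily close to it, which is the setting of Moshksar's proof. The remaining results concern equal arrival rates. In the second setting we obtain a single-letter bound that is strictly below the earlier one whenever that is positive, apart from a tie case for receivers that decode interference. In both settings, the outage level of an additive channel is zero at every rate covered by the earlier bound, and the same holds for the earlier bounds on the Gaussian channel. We also find the zero-outage threshold of Gaussian channels with strong interference and of a family of collision channels. For one-sided modulo-additive channels with identically distributed noises we find the whole curve $\epsilon(\lambda)$ in closed form.
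\end{abstract}
\begin{IEEEkeywords}
Converse, Gradual Data Arrival, Interference Channel, Outage Level, Tree Codes, Tx-Tx Asynchrony.
\end{IEEEkeywords}

\section{Introduction}
The capacity region of the two-user interference channel (IC) is known as a multi-letter limit~\cite{ahl}. The classical single-letter inner bound is due to Han and Kobayashi~\cite{HK}, and it is tight for the Gaussian IC with strong interference~\cite{HK,sato}. These results assume that both transmitters start together and hold their entire messages from the outset.

Asynchrony between backlogged transmitters has a long history. In the multiple-access channel, delays that are negligible relative to the block length cost nothing~\cite{cmp}, whereas total asynchrony removes time sharing~\cite{hui}. Massey and Mathys~\cite{mm} used prearranged on-off patterns to find the capacity of the collision channel without feedback. Calvo, Fonollosa and Vidal~\cite{calvo} gave an information-spectrum formula for the totally asynchronous IC with single-user receivers.

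Moshksar~\cite{mok16,mok} combined asynchrony with gradual data arrival. Reference~\cite{mok}, our starting point, defines the outage level $\epsilon(\lambda)$ and bounds it from above using periodic bursts, each of which carries a separate codeword. It leaves three problems open: unequal arrival rates, a better transmission scheme, and a converse. We are not aware of later progress on them. The present paper addresses all three, and it departs from~\cite{mok} in the following ways:
\begin{enumerate}
\item Each user protects its whole stream with one random tree code, a classical tool~\cite{forney}. Bits that meet heavy interference can then be recovered from later channel uses.
\item A transmitter may change its signal statistics as its deadline approaches, and a receiver needs no separate rule for decoding or ignoring interference.
\item We prove a matching converse. Its main step shows that almost every successful delay can be taken to have successful neighbours. This is exactly the property needed to stretch a code in time.
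\end{enumerate}

Section~II fixes the model and states the results. Section~III describes the transmission scheme, and Section~IV gives single-letter conditions for its success. These are evaluated in Section~V and applied to the Gaussian IC in Section~VI. Section~VII lists what remains open. The converses to Theorems~1 and~3 are in the appendices.

\section{System Model and Problem Formulation}
We use the model of~\cite{mok}. Random variables are bold, logarithms are to base~2, and $i'=3-i$. The channel is memoryless, and its alphabets $\mathcal X_i,\mathcal Y_i$ are finite except in Section~VI.

The source of Tx~$i$ starts at slot $\lceil \bs d_in\rceil$, where $\bs d_1,\bs d_2$ are independent and uniform on $[0,D]$. It delivers $n$ independent fair bits. Until it is exhausted, the numbers of bits delivered in successive slots are i.i.d.\ with mean $\lambda_i>0$ and independent of the bit values.\footnote{In \cite{mok} these numbers are Bernoulli variables.} The two sources are independent. We write
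\[
\delta=d_2-d_1,\qquad K=\lceil d_2n\rceil-\lceil d_1n\rceil,\qquad\text{so that } |K-n\delta|<1 .
\]
Tx~$i$ is active for $\bs T_{i,n}$ slots from its start and sends a fixed idle symbol $x_i^*$ at all other times. It counts slots from its own start, and each symbol depends only on what its source has delivered so far. Rx~$i$ estimates the $n$ bits from its outputs during these $\bs T_{i,n}$ slots. Encoders and decoders do not depend on $(d_1,d_2)$.

Let $\bs R_{i,n}=n/\bs T_{i,n}$, and let $p^{(b)}_{i,n}(d_1,d_2)$ be the expected fraction of wrong bits at Rx~$i$. The outage level $\epsilon(\lambda_1,\lambda_2)$ is the infimum of $\max\{\epsilon_1,\epsilon_2\}$ over all code sequences such that, for $i=1,2$,
\begin{enumerate}
\item[(i)] $\bs R_{i,n}\to\lambda_i$ almost surely, and
\item[(ii)] $\Pr\big(\limsup_n p^{(b)}_{i,n}(\bs d_1,\bs d_2)>0\big)\le\epsilon_i$.
\end{enumerate}
Let $\epsilon^{[\gamma]}$ be the same infimum when (i) is weakened to $\liminf_n\bs R_{i,n}\ge(1-\gamma)\lambda_i$ almost surely, and put
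\[
\epsilon^\circ:=\lim_{\gamma\downarrow0}\epsilon^{[\gamma]}\le\epsilon .
\]
When $\lambda_1=\lambda_2=\lambda$ we write $\epsilon(\lambda)$ and $\epsilon^\circ(\lambda)$.

\textit{Remark 1}- Theorem~1 of \cite{mok} is stated for $\epsilon(\lambda)$. Its proof lets $n\to\infty$ with a fixed number $N$ of codewords, which gives a rate strictly below $\lambda$, and only then lets $N\to\infty$. The quantity that this argument bounds is therefore $\epsilon^\circ(\lambda)$. We treat both quantities.~$\Diamond$

A \emph{design} consists of an integer $\ell\ge1$ and two independent pairs $(\bs\omega_i,\bs x_i)$. Here $\bs x_i$ is a random word of length $\ell_i=\lceil\ell/\lambda_i\rceil$ over $\mathcal X_i$, and $\bs\omega_i$ takes finitely many values. Send both words over the channel, padded with idle symbols and with $\bs x_2$ delayed by $k\in\mathbb Z$ slots. Let $\bs y_i$ be the output at Rx~$i$ during the slots of $\bs x_i$, let $\bs\omega=(\bs\omega_1,\bs\omega_2)$, and define
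\[
I_i(k,t):=I(\bs x_{i,>t};\bs y_i\,|\,\bs x_{i,\le t},\bs\omega).
\]
We call $k$ \emph{$\gamma$-good for user $i$} if
\begin{equation}\label{good}
I_i(k,t)\ge(1-\gamma)\ell-\lambda_it\qquad\text{for } t=0,1,\dots,\ell_i .
\end{equation}
Let $\mathcal F_\gamma$ be the family of pairs $(\A_1,\A_2)$ of Borel subsets of $[-D,D]$ with the following property. There is one design, with $\gamma\ell\ge\max\{\lambda_1,\lambda_2\}$, in which $k$ is $\gamma$-good for user $i$ whenever $|k-\ell\delta|<2$ for some $\delta\in\A_i$.

\begin{thm}\label{t1}
For every finite-alphabet IC and all $\lambda_1,\lambda_2,D>0$,
\begin{align}
\epsilon(\lambda_1,\lambda_2)&=\inf_{(\A_1,\A_2)\in\bigcap_{\gamma>0}\mathcal F_\gamma}\ \max_i\Pr(\bs\delta\notin\A_i),\label{f1}\\
\epsilon^\circ(\lambda_1,\lambda_2)&=\lim_{\gamma\downarrow0}\ \inf_{(\A_1,\A_2)\in\mathcal F_\gamma}\ \max_i\Pr(\bs\delta\notin\A_i).\label{f2}
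\end{align}
\end{thm}
\begin{proof}
Achievability is shown in Section~III and the converse in Appendix~A.
\end{proof}

Next we turn to explicit results for $\lambda_1=\lambda_2=\lambda$. The distribution function of $\lambda|\bs\delta|$ is
\[
F(s)=1-\Big(\big(1-\tfrac{s}{\lambda D}\big)^+\Big)^2,\qquad s\ge0 .
\]
For independent single-letter inputs $\bs x_i\sim\pi_i$ put, as in \cite{mok},
\begin{gather*}
C_i^*=I(\bs x_i;\bs y_i|\bs x_{i'}=x_{i'}^*),\qquad C_i=I(\bs x_i;\bs y_i),\qquad C_{i,i'}=I(\bs x_i;\bs y_i|\bs x_{i'}),\\
\tilde C_i^*=I(\bs x_{i'};\bs y_i|\bs x_i=x_i^*),\qquad \tilde C_i=I(\bs x_{i'};\bs y_i).
\end{gather*}
To treating interference as noise (TIN) attach the two pairs $(a,b)=(C_i^*,C_i)$. To decoding interference (DI) attach the four pairs $(C_i^*,C_{i,i'})$ and $(\tilde C_i^*,\tilde C_i)$. The formulas of \cite{mok} presuppose $a>b$, except that $C_i^*=C_{i,i'}$ is allowed, and we assume the same whenever we refer to TIN or DI. Consider the conditions
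\begin{equation}\label{cond}
\lambda<(1-u)a\quad\text{and}\quad\lambda<ua+(1-2u)b\qquad\text{for all attached pairs }(a,b).
\end{equation}
If they have no solution $u\in(0,1)$, then \cite{mok} gives no bound. Otherwise let $u_0$ be the infimum of the solutions. The bound in \cite[Theorem~1]{mok} is then
\begin{equation}\label{old}
2u_0F(1).
\end{equation}
Indeed, with $r=1/(1-u)$ the requirement $\frac{\lambda r-b}{a-b}<\min\{1,r-1\}$ of \cite{mok} becomes (\ref{cond}), and the constant $\kappa$ there equals $2F(1)$. At $u_0$ the first inequality in (\ref{cond}) remains strict and the second holds weakly. If $u_0>0$, the second is an equality for some pair. This forces $u_0<\frac12$ and turns the bound of \cite{mok} into $\kappa(r_0-1)/r_0=\kappa u_0$.

Let $C^*=\min_iC_i^*$ and $C=\min_iC_i$, and define\footnote{OO stands for on-off signalling and SD for simultaneous decoding. The thresholds come from \cite{mm} and \cite{bet}, respectively, where the transmitters are backlogged.}
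\begin{align*}
\lambda^{(OO)}&=\max_{p_1,p_2\in[0,1]}\min_i\ p_i\big((1-p_{i'})C_i^*+p_{i'}C_i\big),\\
\lambda^{(SD)}&=\min_i\min\Big\{C_i^*,\ C_{i,i'},\ \max\big\{C_i,\tfrac12(C_{i,i'}+\tilde C_i)\big\}\Big\},\\
\lambda^*&=\max_{p\in[0,1]}p\big((1-p)C^*+pC\big)\le\lambda^{(OO)}.
\end{align*}
Thus $\lambda^*=\frac{(C^*)^2}{4(C^*-C)}$ if $C^*>2C$, and $\lambda^*=C$ otherwise.

\begin{thm}\label{t2}
Assume $\lambda_1=\lambda_2=\lambda$ and $C_i^*\ge C_i$ for $i=1,2$.
\begin{enumerate}
\item If $\lambda\le\max\{\lambda^{(OO)},\lambda^{(SD)}\}$, then $\epsilon(\lambda)=0$.
\item Let the channel be additive, i.e., $\bs y_i=\bs x_i+f_i(\bs x_{i'})+\bs z_i$ in an abelian group, with noise independent of the inputs. If (\ref{cond}) has a solution for TIN or for DI, then $\lambda<\lambda^{(SD)}$, and so $\epsilon(\lambda)=0$.
\item If $\lambda^*<\lambda\le C^*$, then $\epsilon(\lambda)\le F(w)$, where
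\[
w=\frac{\lambda-\lambda^*}{C^*/2+\lambda-2\lambda^*}\ \text{ if }\lambda\le\frac{C^*}2,\qquad w=\frac{\lambda}{C^*}\ \text{ otherwise.}
\]
\item If (\ref{cond}) has a solution for TIN and $u_0>0$, then
\begin{equation}\label{new}
\epsilon^\circ(\lambda)\le u_0F(1)+\int_0^1\Big(u_0-\frac{(1-2u_0)s}{1-s}\Big)^+dF(s)<2u_0F(1).
\end{equation}
\item If (\ref{cond}) has a solution for DI and $u_0>0$, then $\epsilon^\circ(\lambda)\le2u_0F(1)$. The inequality is strict, except possibly when $\lambda=u_0a+(1-2u_0)b$ for both pairs of the same receiver.
\end{enumerate}
\end{thm}
\begin{proof}
See Sections IV and V.
\end{proof}

\begin{thm}\label{t3}
The following hold for every $D>0$.
\begin{enumerate}
\item (Collision channels.) Let $\mathcal X_i=\{*,0,1\}$, $x_i^*=*$ and $0\le C<C^*\le1$. If $x_i=*$, then $\bs y_i$ is a fair bit. Otherwise $\bs y_i$ is $x_i$ sent through a binary symmetric channel, whose capacity is $C^*$ if $x_{i'}=*$ and $C$ if not. Then $\epsilon(\lambda)=0$ for $\lambda\le\lambda^*$, and $\epsilon^\circ(\lambda)>0$ for $\lambda>\lambda^*$.
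\item (One-sided additive channels.) Let $\bs y_1=\bs x_1+\bs x_2+\bs z_1$ and $\bs y_2=\bs x_2+\bs z_2$ over $\mathbb Z_M$, where $\bs z_1,\bs z_2$ have the same law and $C_0=\log M-H(\bs z_1)>0$. With $\nu=\lambda/C_0$,
\[
\epsilon(\lambda)=\epsilon^\circ(\lambda)=\begin{cases}0&\nu\le\frac12,\\ \frac12F(s_1)+\frac12F(s_2)&\frac12<\nu\le1,\\ 1&\nu>1,\end{cases}
\]
where $s_1=\frac{2\nu-1}{\nu}$ and $s_2=\min\big\{\nu,\frac{2\nu-1}{1-\nu}\big\}$, with $s_2=1$ at $\nu=1$.
\end{enumerate}
\end{thm}
\begin{proof}
Achievability is shown in Section~V and the converses in Appendix~C.
\end{proof}

\section{An Interleaved Tree Transmission Scheme}
The scheme interleaves $m$ copies of a design and runs a tree code across them.

\begin{proposition}\label{p1}
Fix $\gamma<\frac14$ and a design with $\gamma\ell\ge\max_i\lambda_i$. Let $m=m(n)$ be integers such that $m/n$ has a finite positive limit. There are codes with $T_{i,n}=m\ell_i$ for which Rx~$i$ recovers its first $\min\{n,\lfloor(1-4\gamma)\ell m\rfloor\}$ bits with error probability $o(1)$. This holds uniformly over all $|K|\le Dn+1$ such that $\lfloor K/m\rfloor$ and $\lceil K/m\rceil$ are $\gamma$-good for user~$i$.
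\end{proposition}
\begin{proof}
\emph{Encoding.} For user $i$ put $L=(1-4\gamma)\ell$ and $L_t=\min\{(\lambda_it-2\gamma\ell)^+,L\}$, so that $L_0=0$ and $L_{\ell_i}=L$. The message is the first $\lfloor mL\rfloor$ bits, padded with zeros if necessary. Tx~$i$ sends $\ell_i$ frames of $m$ slots. The $j$th slots of all frames form copy~$j$.

Draw an independent $\bs\omega_i$ for each copy. These values are part of the code and are known to both receivers. Then draw a tree whose nodes at depth $t$ are the values of the first $\lfloor mL_t\rfloor$ bits. Each node carries a frame. Its $j$th entry is drawn, with fresh randomness, from the law of $\bs x_{i,t}$ given $(\bs\omega_i,\bs x_{i,<t})$, evaluated at the values of copy $j$ along the path to that node.

If $L_t>0$, then $L_t\le\lambda_i(t-1)-\gamma\ell$. By the law of large numbers, all bits therefore arrive before the frames that need them, except on an event of probability $o(1)$ that depends on neither the code nor $K$. We count that event as an error and disregard it below.

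\emph{Effect of the delay.} Write $K=mk+j_0$ with $0\le j_0<m$. If $j+j_0\le m$, copy $j$ of Tx~2 meets copy $j+j_0$ of Tx~1 at delay $k$. Otherwise it meets copy $j+j_0-m$ at delay $k+1$. Averaged over the codes, the system thus consists of $m$ independent copies of the design, each at delay $\lfloor K/m\rfloor$ or $\lceil K/m\rceil$. Call this law $P_K$.

\emph{Decoding.} Let $x_{\le t}$ be the first $t$ frames of a codeword $x$, and let $\omega$ collect the values of all copies. Rx~$i$ accepts $x$ if, for some $|K'|\le Dn+1$,
\begin{equation}\label{test}
\frac{P_{K'}(y|x,\omega)}{P_{K'}(y|x_{\le t},\omega)}\ge2^{m(L-L_t+\gamma\ell/2)}\qquad\text{for all $t$ with }L_t<L,
\end{equation}
where $0/0=0$. It outputs an accepted message if there is one.

For the true codeword and $K'=K$, the logarithm of the ratio is a sum of $m$ independent bounded terms. If $L_t<L$, then by (\ref{good}) each term has mean at least $(1-\gamma)\ell-\lambda_it\ge L-L_t+\gamma\ell$. By Hoeffding's inequality, the true codeword is rejected with probability $2^{-\Omega(m)}$.

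A wrong message shares the true path up to some last depth $t$, and $L_t<L$. There are at most $2^{m(L-L_t)+1}$ such messages. Given $(\omega,x_{\le t},y)$, the remaining frames of each have their prior conditional law, so the ratio in (\ref{test}) has mean at most one for every $K'$. By Markov's inequality, some wrong message is accepted with probability at most $2\ell_i(2Dn+3)2^{-m\gamma\ell/2}$.

The sum of these error probabilities over both users and all admissible $K$ has mean $o(1)$ over the codes. Hence some fixed pair of codes makes it $o(1)$.
\end{proof}

We can now prove achievability in Theorem~\ref{t1}. Let $(\A_1,\A_2)\in\mathcal F_\gamma$ and take $m=\lfloor n/\ell\rfloor$. Then $K/m\to\ell\delta$ uniformly on $[0,D]^2$, so for large $n$ both roundings of $K/m$ are at distance less than $2$ from $\ell\delta$. For large $n$ the bit-error-rate of user $i$ is therefore at most $5\gamma$ for all $\delta\in\A_i$. The rate tends to $\ell/\ell_i\in[\lambda_i/(1+\gamma),\lambda_i]$. If the pair belongs to every $\mathcal F_\gamma$, let $\gamma\to0$ slowly with $n$. This gives ``$\le$'' in (\ref{f1}).

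For (\ref{f2}) take $m=\lceil n/((1-4\gamma)\ell)\rceil$ instead. Now all $n$ bits are recovered whenever $(1-4\gamma)\delta\in\A_i$, and the limiting rate is at least $(1-5\gamma)\lambda_i$. The total variation distance between the laws of $\bs\delta$ and $(1-4\gamma)\bs\delta$ vanishes with $\gamma$. This gives ``$\le$'' in (\ref{f2}).

\section{Single-Letter Conditions for Successful Communication}
A \emph{mode} of Tx~$i$ consists of a number $r_i\ge0$ and distributions $P_{i,\theta}(q,v,x)$ on a finite set, where $\theta\mapsto P_{i,\theta}$ is a step function of period one. Here $q$ is a pattern known to the receivers, $v$ is a letter of an inner code of rate $r_i$, and $x$ is the channel input. A mode is \emph{static} if it does not depend on $\theta$. The idle mode has $r_i=0$, constant $q,v$, and $x=x_i^*$.

Fix a mode for each user and a phase $\psi$. Let $\bs\theta$ be uniform on $[0,1)$. Given $\bs\theta$, draw $(\bs q_1,\bs v_1,\bs x_1)\sim P_{1,\bs\theta}$ and $(\bs q_2,\bs v_2,\bs x_2)\sim P_{2,\bs\theta-\psi}$ independently. With $\bs q=(\bs\theta,\bs q_1,\bs q_2)$ and $\bs v_S=(\bs v_j)_{j\in S}$, define
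\begin{equation}\label{phi}
\phi_i=\min_{S\subseteq\{1,2\}}\Big\{\sum_{j\in S}r_j+H(\bs y_i|\bs q,\bs v_S)\Big\}-\min\big\{r_{i'}+H(\bs y_i|\bs q,\bs x_i,\bs v_{i'}),\ H(\bs y_i|\bs q,\bs x_i)\big\}.
\end{equation}
Expressions of this kind describe synchronous random Han--Kobayashi codes~\cite{bek}.

We need two special cases. If $\bs v_1,\bs v_2$ are constant and $r_1=r_2=0$, then $\phi_i=I(\bs x_i;\bs y_i|\bs q)$. If $\bs v_j=\bs x_j$ for both users, then
\begin{equation}\label{sd}
\phi_i\ge\min\Big\{r_i,\ I(\bs x_i;\bs y_i|\bs x_{i'},\bs q),\ \max\big\{I(\bs x_i;\bs y_i|\bs q),\,I(\bs x_1,\bs x_2;\bs y_i|\bs q)-r_{i'}\big\}\Big\}.
\end{equation}
The three terms come from the sets $S\ni i$, $S=\{i'\}$ and $S=\emptyset$, respectively.

A \emph{profile} of Tx~$i$ assigns a mode to each local time $\tau\in[0,1/\lambda_i)$, with finitely many changes, and the idle mode to all other times. Tx~2 starts $\delta$ later than Tx~1. Let $\phi_i(\tau;\delta,\psi)$ be (\ref{phi}) for the two modes in force when the local time of Tx~$i$ is $\tau$. We say that user $i$ \emph{succeeds} at $(\delta,\psi)$ if
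\begin{equation}\label{succ}
\int_\tau^{1/\lambda_i}\phi_i(\tau';\delta,\psi)\,d\tau'\ge1-\lambda_i\tau\qquad\text{for all }\tau\in[0,1/\lambda_i].
\end{equation}
In words, the information still to be received must always cover the bits still to arrive.

\begin{proposition}\label{p2}
Let $\bs\psi$ be uniform on $[-\frac12,\frac12)$ and independent of $\bs\delta$. For any two profiles,
\[
\epsilon^\circ(\lambda_1,\lambda_2)\le\max_i\Pr\big(\text{user $i$ does not succeed at }(\bs\delta,\bs\psi)\big).
\]
If all modes are static, the same bound holds for $\epsilon(\lambda_1,\lambda_2)$.
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\section{The Outage Probability under Explicit Profiles}
Let $\lambda_1=\lambda_2=\lambda$ and $s=\lambda|\delta|$. We measure time backwards from the end of the activity period by $\xi=1-\lambda\tau$. Then (\ref{succ}) becomes
\begin{equation}\label{back}
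\int_0^\zeta(\phi_i-\lambda)\,d\xi\ge0\qquad\text{for all }\zeta\in[0,1].
\end{equation}
Each user is the early one with probability $\frac12$, independently of $s$. At its position $\xi$, the early user meets position $\xi+s$ of the other user, and the late user meets position $\xi-s$.

The \emph{on-off mode of duty $p$} is static and has no inner code. In it $\bs q_i\sim\mathrm{Ber}(p)$, and the input has law $\pi_i$ if $\bs q_i=1$ and is idle otherwise. For duties $p_1,p_2$,
\begin{equation}\label{oo}
\phi_i=p_i\big((1-p_{i'})C_i^*+p_{i'}C_i\big)\ge p_i\big((1-p_{i'})C^*+p_{i'}C\big).
\end{equation}

\emph{Part 1 of Theorem \ref{t2}.} If $\lambda\le\lambda^{(OO)}$, use the maximizing duties throughout. Since $C_i^*\ge C_i$, we have $\phi_i\ge\lambda$ whether or not the other user is active. If $\lambda\le\lambda^{(SD)}$, use $\bs v_i=\bs x_i\sim\pi_i$ and $r_i=\lambda$ throughout. As $I(\bs x_1,\bs x_2;\bs y_i)=C_{i,i'}+\tilde C_i$, (\ref{sd}) again gives $\phi_i\ge\lambda$ at all times.

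\emph{Part 2.} By considering $u\le\frac12$ and $u>\frac12$, we see that (\ref{cond}) implies $\lambda<a$ and $\lambda<\max\{b,a/2\}$. In an additive channel,
\[
C_i^*=C_{i,i'},\qquad \tilde C_i^*=I(\bs x_{i'};\bs y_i|\bs x_i)\le C_{i,i'}+\tilde C_i .
\]
Both decoders thus give $\lambda<C_i^*=C_{i,i'}$. For TIN we also have $\lambda<C_i$ or $2\lambda<C_{i,i'}$. For DI we also have $\lambda<\tilde C_i$ or $2\lambda<\tilde C_i^*$, and either implies $2\lambda<C_{i,i'}+\tilde C_i$. Hence $\lambda<\lambda^{(SD)}$.

\emph{Part 3.} Both users take duty $1$ for $\xi\le w$ and duty $p$ for $\xi>w$. It suffices to show that both succeed when $s\ge w$.

If $\lambda>C^*/2$, take $p=0$. The two bursts do not overlap, so $\int_0^\zeta\phi_i\,d\xi\ge C^*\min\{\zeta,w\}\ge\lambda\zeta$.

If $\lambda^*<\lambda\le C^*/2$, then $C^*>2C$, and we take $p=\frac{C^*}{2(C^*-C)}\in[\frac12,1)$. By (\ref{oo}), duty $1$ against duty $p$ yields at least $C^*/2$, and duty $p$ against duty $p$ yields at least $\lambda^*$. Duty $p$ against an idle user yields at least $C^*/2\ge\lambda$. The definition of $w$ says that
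\[
w(C^*/2-\lambda)=(1-2w)(\lambda-\lambda^*).
\]
In (\ref{back}) the early user gains at least the left side on $[0,w]$. It can lose only on $[w,1-s]$, where it loses at most the right side. The late user gains at least $w(C^*-\lambda)\ge wC^*/2$ on $[0,w]$. It loses at most $w\lambda$ on $[s,s+w]$ and at most $(1-2w)(\lambda-\lambda^*)$ on $[s+w,1]$, and these two amounts add up to $wC^*/2$. So both users succeed.

\emph{Part 4.} Each user keeps one mode throughout. Its input is idle for $\theta\in[0,u_0)$ and has law $\pi_i$ for $\theta\in[u_0,1)$, which is the burst pattern of \cite{mok}. There is no inner code. The silent arcs of the two users overlap in a fraction $\beta=(u_0-|\psi|)^+$. While the other user is active,
\[
\phi_i=(u_0-\beta)C_i^*+(1-2u_0+\beta)C_i\ge\lambda-\beta(C_i^*-C_i).
\]
While it is not,
\[
\phi_i=(1-u_0)C_i^*\ge\lambda+(1-2u_0)(C_i^*-C_i).
\]
The early user can therefore fail only if $s<1$ and $|\psi|<u_0$. The late user is alone on $\xi\in[0,s]$, so it can fail only if $s<1$ and $(1-s)\beta>s(1-2u_0)$. Averaging over $\psi$, $s$ and the order of the users gives the first inequality in (\ref{new}). The second holds because the integrand is less than $u_0$ for $s>0$.

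\emph{Part 5.} Use the same bursts with $\bs v_i=\bs x_i$ and $r_1=r_2=r$. For $|\psi|\ge u_0$,
\begin{align*}
I(\bs x_i;\bs y_i|\bs x_{i'},\bs q)&=u_0C_i^*+(1-2u_0)C_{i,i'}\ge\lambda,\\
I(\bs x_{i'};\bs y_i|\bs q)&=u_0\tilde C_i^*+(1-2u_0)\tilde C_i\ge\lambda,
\end{align*}
and the sum of the two is $I(\bs x_1,\bs x_2;\bs y_i|\bs q)$. With $r=\lambda$, (\ref{sd}) gives $\phi_i\ge\lambda$ at these phases. Against an idle user it gives $\phi_i\ge\min\{r,(1-u_0)C_i^*\}\ge\lambda$. This proves the bound $2u_0F(1)$.

Outside the excepted case the sum exceeds $2\lambda$ at both receivers, so the same inequalities hold for some $r>\lambda$. Then $\phi_i>\lambda$ against an idle user. Since $\phi_i$ is continuous in $\psi$, for each $s\in(0,1)$ the late user also succeeds on an interval of phases with $|\psi|<u_0$. The inequality is therefore strict, and Theorem~\ref{t2} is proved.

\textit{Example 1}- Take the collision channel of Theorem~\ref{t3} with $C^*=1$, $C=0$, $D=10$ and $\pi_i$ uniform on $\{0,1\}$. The bound (\ref{old}) is positive for $0<\lambda<\frac12$ and unavailable beyond. Theorem~\ref{t2} gives $\epsilon(\lambda)=0$ up to $\lambda=\frac14$ and $\epsilon(\lambda)\le0.19$ for $\frac12\le\lambda\le1$. At $\lambda=0.3$ the bound (\ref{old}) equals $\frac13$, whereas part~3 gives $\frac{35}{324}<0.11$.~$\Diamond$

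\emph{Achievability in Theorem \ref{t3}.} For collision channels apply part~1 with $\pi_i$ uniform on $\{0,1\}$.

For the one-sided channel use uniform inputs, no inner code at Tx~1, and $\bs v_2=\bs x_2$ with $r_2\le C_0$. Then (\ref{phi}) gives $\phi_2=r_2$ and $\phi_1\ge C_0-r_2$. If $\nu\le\frac12$, take $r_2=\lambda$ throughout.

If $\frac12<\nu\le1$, take $r_2=C_0$ for $\xi\le s_1$ and $r_2=C_0-\lambda$ for $\xi>s_1$. The function $\zeta\mapsto\int_0^\zeta r_2\,d\xi$ is concave and equals $\lambda$ at $\zeta=1$, so user~2 always succeeds. If user~1 is early and $s\ge s_1$, then $\phi_1\ge\lambda$ throughout. If it is late and $s\le1$, it first gains $C_0(1-\nu)s$ in (\ref{back}) and then loses at most $C_0\nu\min\{s_1,1-s\}$. It therefore succeeds when $s\ge s_2$. This gives the stated value.

\section{Applying Theorem 2: The Gaussian Interference Channel}
Let $\bs y_i=\bs x_i+\sqrt{c_i}\,\bs x_{i'}+\bs z_i$ with $N(0,1)$ noise and $x_i^*=0$. The average power of Tx~$i$ over its activity period may not exceed $P_i$. Put $\mathsf C(x)=\frac12\log(1+x)$. For $N(0,P_i)$ inputs, $\lambda^{(SD)}$ equals
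\[
\lambda_G=\min_i\min\Big\{\mathsf C(P_i),\ \max\Big\{\mathsf C\Big(\frac{P_i}{1+c_iP_{i'}}\Big),\ \frac12\mathsf C(P_i+c_iP_{i'})\Big\}\Big\}.
\]

\begin{proposition}\label{p3}
For every $D>0$ and $\lambda<\lambda_G$ we have $\epsilon(\lambda)=0$. This range contains every $\lambda$ for which (\ref{cond}) has a solution with $N(0,P_i)$ inputs. If $c_1,c_2\ge1$, then $\epsilon^\circ(\lambda)>0$ for all $\lambda>\lambda_G$.
\end{proposition}
\begin{proof}
Mutual information is lower semicontinuous and is the supremum of its values over finite quantizations. So there are finitely supported inputs with second moments strictly below $P_i$, and finite output quantizers, for which $\lambda<\lambda^{(SD)}$ still holds. Apply the SD construction of Section~V to this finite channel.

Averaged over the codes of Proposition~\ref{p1}, the transmitted energy is a sum of $m$ bounded i.i.d.\ terms. It exceeds $m\ell_iP_i$ with probability $2^{-\Omega(m)}$. Let a transmitter fall silent if its next symbol would exceed this budget, and count that event as an error for both users. This proves the first claim. The second is the computation in part~2 of Theorem~\ref{t2}.

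Suppose $\epsilon^\circ(\lambda)=0$ and fix a small $\gamma>0$. There are codes with $\liminf_n\bs R_{i,n}\ge(1-\gamma)\lambda$ whose two bit-error-rates vanish at some common $(d_1,d_2)$ with $|\delta|<\gamma$. Replace any transmission longer than $n/((1-2\gamma)\lambda)$ by zeros, which happens with probability $o(1)$. We obtain independent input vectors that meet the power constraints on a common block of length $n\big(\frac1{(1-2\gamma)\lambda}+\gamma\big)+O(1)$. By Fano's inequality, each has mutual information at least $n-o(n)$ with its own output, since revealing $\bs T_{i,n}$ costs only $O(\log n)$ bits.

Random coding over such blocks, followed by $\gamma\to0$, puts $(\lambda,\lambda)$ in the capacity region of the synchronous channel. For $c_1,c_2\ge1$ that region is given by $R_i\le\mathsf C(P_i)$ and $R_1+R_2\le\mathsf C(P_i+c_iP_{i'})$ for $i=1,2$~\cite{HK,sato}. Hence $\lambda\le\lambda_G$.
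\end{proof}

\textit{Example 2}- Example~3 of \cite{mok} has $P_1=P_2=1000$, $c_1=0.8$ and $c_2=1.5$. The bounds there are positive from about $\lambda=0.43$ and end at about $\lambda=2.49$. By Proposition~\ref{p3}, the outage level is zero for all $\lambda<\frac14\log1801\approx2.70$.~$\Diamond$

\section{Discussion and Concluding Remarks}
We have characterized the outage level of finite-alphabet ICs with gradual data arrival and derived explicit bounds from the characterization. The collision channels show an effect peculiar to gradual arrival. With $C^*=1$ and $C=0$, synchronous users could each send at rate $\frac12$ by time division, yet the zero-outage threshold is $\frac14$ however small $D$ is.

The following questions remain open:
\begin{enumerate}
\item Is $\epsilon=\epsilon^\circ$ for every channel? Parts 4 and 5 of Theorem~\ref{t2} are proved only for $\epsilon^\circ$.
\item Theorem~\ref{t1} is a multi-letter formula and gives no algorithm. What is the closed form of $\epsilon(\lambda)$ above the threshold for collision channels or two-sided additive channels?
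\end{enumerate}

\section*{Appendix A; Proof of the Converse in Theorem \ref{t1}}
Let $0<\gamma<\frac14$, and consider codes that satisfy (ii) and $\liminf_n\bs R_{i,n}\ge(1-\gamma)\lambda_i$ almost surely. Put $\ell=n$. Let $\bs x_i$ be the first $\ell_i$ symbols sent by Tx~$i$, idle symbols included, and let $\bs\omega_i$ be constant. This design depends on neither $(d_1,d_2)$ nor $\gamma$.

\emph{Step 1: a successful delay is good.} Put $\ell_i'=\lceil n/((1-2\gamma)\lambda_i)\rceil$. Since $\Pr(\bs T_{i,n}>\ell_i')\to0$, stopping each Tx~$i$ after $\ell_i'$ slots changes the bit-error-rates by $o(1)$, uniformly in $(d_1,d_2)$. We work with the stopped codes.

Fix $i$ and $(d_1,d_2)$, and let $\bs b$ be the bits of user $i$. Take the first $\ell_i'$ outputs at Rx~$i$ and delete those in which the local slot index of either user $j$ lies in $(\ell_j,\ell_j']$. Call the rest $\bs y'$. Jointly with $\bs x_i$, it is distributed as the corresponding part of the design output at delay $K$.

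The decoder's estimate is a function of $\bs y'$, the $O(\gamma n)+O(1)$ deleted outputs, and $\bs T_{i,n}\le\ell_i'$. Fano's inequality and the concavity of the binary entropy function $h_b$ give
\[
H(\bs b|\bs y')\le nh_b\big(p^{(b)}_{i,n}(d_1,d_2)\big)+O(\gamma n)+o(n).
\]
Let $\bs a$ be everything that source $i$ delivers in its first $t$ slots, including the arrival times. Then $\bs x_{i,\le t}$ is a function of $\bs a$, and $H(\bs b|\bs a)\ge n-\lambda_it$. Also, $(\bs a,\bs b)\to\bs x_i\to\bs y'$ is a Markov chain. Therefore
\[
I_i(K,t)\ge H(\bs y'|\bs x_{i,\le t})-H(\bs y'|\bs x_i)\ge H(\bs y'|\bs a)-H(\bs y'|\bs a,\bs b)\ge n-\lambda_it-H(\bs b|\bs y').
\]
So there is a constant $c$, depending only on the alphabets and the arrival rates, with the following property. For all large $n$, the delay $K$ is $c\gamma$-good for user $i$ whenever $h_b(p^{(b)}_{i,n}(d_1,d_2))\le\gamma$.

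\emph{Step 2: its neighbours are good too.} Fix $\eta>0$. By Egorov's theorem there is a compact set $\mathcal S_i\subseteq[0,D]^2$, of probability at least $1-\epsilon_i-\eta$, on which $p^{(b)}_{i,n}\to0$ uniformly. Put
\[
\mathcal S_{i,n}=\{(d_1,d_2):(d_1,d_2+j/n)\in\mathcal S_i\text{ for }j=-2,\dots,2\}.
\]
Translation is continuous in $L^1(\mathbb R^2)$, so $\Pr(\mathcal S_i\setminus\mathcal S_{i,n})\to0$. Choose an infinite set $\mathcal N$ of integers with $\sum_{n\in\mathcal N}\Pr(\mathcal S_i\setminus\mathcal S_{i,n})\le\eta$ for both $i$. Let $\A_i$ be the image of $\bigcap_{n\in\mathcal N}\mathcal S_{i,n}$ under $(d_1,d_2)\mapsto d_2-d_1$. It is compact, and $\Pr(\bs\delta\notin\A_i)\le\epsilon_i+2\eta$.

Adding $j/n$ to $d_2$ adds $j$ to $K$, and $|k-n\delta|<2$ implies $|k-K|\le2$. By Step~1, the design for any large $n\in\mathcal N$ shows that $(\A_1,\A_2)\in\mathcal F_{c\gamma}$. Letting $\eta\to0$ and then $\gamma\to0$ gives ``$\ge$'' in (\ref{f2}). Under condition (i), the same sets $\A_i$ serve for every $\gamma$, which gives ``$\ge$'' in (\ref{f1}).

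\section*{Appendix B; Proof of Proposition \ref{p2}}
\emph{The design.} Fix a small $\eta>0$ and an integer $J$, and let $\ell\to\infty$. Constants in $O(\cdot)$ depend only on the channel and the profiles. Cut each user's local time axis, including its idle parts, into \emph{blocks} of length between $\eta/2$ and $\eta$ on which the mode is constant. Slot $t$ uses the mode of time $(t-1)/\ell$, with $\theta=Jt/\ell$.

Draw the letters $\bs q_{i,t}$ independently. For each block, of $N$ slots and rate $r_i$, draw a list of $\lceil2^{Nr_i}\rceil$ independent $v$-words, letter by letter given the $q$-letters. Let $\bs\omega_i$ consist of the $q$-letters and the lists. Pick one word uniformly from each list, independently, and draw $\bs x_i$ letter by letter given $(q,v)$.

At delay $k$ the phase is $\psi=Jk/\ell$. Let $t$ be a block boundary of user $i$, and let $\W$ be the set of its remaining slots. Given $\bs\omega$, the word $\bs x_{i,\le t}$ is independent of $(\bs x_{i,\W},\bs y_{i,\W})$. Hence
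\begin{equation}\label{split}
I_i(k,t)\ge H(\bs y_{i,\W}|\bs\omega)-H(\bs y_{i,\W}|\bs x_{i,\W},\bs\omega).
\end{equation}
We use the following averaging fact for both terms. On an interval of $N$ slots where both modes are constant, a sum of per-slot conditional entropies equals $N$ times its average over $\bs\theta$, up to $O(\ell/J)+o(\ell)$.

\emph{The second term.} Split $\W$ according to the blocks of user $i'$ and use subadditivity of entropy. For each block we may either drop the lists from the conditioning, or reveal the chosen word at a cost of $Nr_{i'}+1$ bits. So a block contributes at most $N$ times the second minimum in (\ref{phi}), up to the averaging error. The exceptions are the $O(1)$ blocks that contain an end of $\W$ or a mode change of user $i$. They cost $O(\eta\ell)$ in total.

\emph{The first term.} Let $\B$ range over the subsets of the $O(1/\eta)$ blocks of both users that meet $\W$, and let $M_\B$ be the product of the list sizes in $\B$. Let $\bs\Pi_\B$ be the product, over the slots of $\W$, of the probability of the observed output given the $q$-letters and those transmitted $v$-letters of that slot that belong to blocks in $\B$.

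The probability $P(\bs y_{i,\W}|\bs\omega)$ is an average over all choices of one word per list. Condition on the $q$-letters, the true choice, the transmitted words and the outputs. A choice that agrees with the true one exactly on $\B$ contributes a term with conditional mean $\bs\Pi_\B$. Such choices form a fraction at most $1/M_\B$ of all choices. Jensen's inequality gives
\[
H(\bs y_{i,\W}|\bs\omega)\ge-\mathbb E\log\sum_\B\frac{\bs\Pi_\B}{M_\B}\ge\mathbb E\min_\B\{\log M_\B-\log\bs\Pi_\B\}-O(1/\eta).
\]
Each $\log\bs\Pi_\B$ is a sum of $O(\ell)$ independent bounded terms, and the number of sets $\B$ is bounded independently of $\ell$. So exchanging $\mathbb E$ and $\min$ costs $o(\ell)$.

Now cut $\W$ into the $O(1/\eta)$ intervals on which neither user changes block, and distribute $\log M_\B$ over them, at $r_j$ per slot for each block of user $j$ in $\B$. Whatever $\B$ is, an interval of $N$ slots contributes at least $N$ times the first minimum in (\ref{phi}), up to the averaging error.

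\emph{Conclusion.} The quantity $I_i(k,t)$ is nonincreasing in $t$, so rounding $t$ up to a block boundary costs $O(\eta\ell)$. Moreover, $\phi_i$ is Lipschitz in $\psi$. Thus (\ref{split}) yields, uniformly in $t$, $\delta$ and $|k-\ell\delta|<2$,
\begin{equation}\label{est}
\frac{I_i(k,t)}{\ell}\ge\int_{t/\ell}^{1/\lambda_i}\phi_i(\tau;\delta,J\delta)\,d\tau-O(\eta)-O\Big(\frac1{\eta J}\Big)-o(1).
\end{equation}
Let $\Delta_i(\delta,\psi)\ge0$ be the maximum over $\tau$ of the right side of (\ref{succ}) minus its left side. It is continuous, and it vanishes exactly where user $i$ succeeds. Given $\gamma$, fix $\eta$ small. By (\ref{est}), for all large $J$ the sets $\A_i=\{\delta\in[-D,D]:\Delta_i(\delta,J\delta)<\gamma/2\}$ form a pair in $\mathcal F_\gamma$.

By the Riemann--Lebesgue lemma, $(\bs\delta,J\bs\delta\bmod1)$ converges in law to $(\bs\delta,\bs\psi\bmod1)$. The portmanteau theorem gives
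\[
\limsup_{J\to\infty}\Pr(\bs\delta\notin\A_i)\le\Pr\big(\Delta_i(\bs\delta,\bs\psi)\ge\gamma/2\big)\le\Pr\big(\Delta_i(\bs\delta,\bs\psi)>0\big),
\]
and (\ref{f2}) proves the first claim. For static modes, $\Delta_i$ does not depend on $\psi$. The sets $\{\delta\in[-D,D]:\Delta_i=0\}$ then form a pair in every $\mathcal F_\gamma$, and (\ref{f1}) proves the second claim.

\section*{Appendix C; Proof of the Converses in Theorem \ref{t3}}
By (\ref{f2}) there are pairs $(\A_1^j,\A_2^j)\in\mathcal F_{1/j}$ with $\max_i\Pr(\bs\delta\notin\A_i^j)\to\epsilon^\circ(\lambda)$. Their designs have $\ell\to\infty$, and $o(1)$ below refers to $j\to\infty$. In any design, $\bs y_{i,\le t}$ is independent of $\bs x_{i,>t}$ given $(\bs x_{i,\le t},\bs\omega)$. Hence
\begin{equation}\label{ub}
I_i(k,t)\le H(\bs y_{i,>t}|\bs y_{i,\le t},\bs\omega)-H(\bs y_{i,>t}|\bs y_{i,\le t},\bs x_i,\bs\omega).
\end{equation}

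\emph{1) Collision channels.} Suppose $\epsilon^\circ(\lambda)=0$. Give each slot the width $\lambda/\ell$. Let $p_i^j(\xi)$ be the probability that Tx~$i$ is not idle at distance $\xi$ before the end of its word, and put $\Gamma(p)=(1-p)C^*+pC$.

In (\ref{ub}), bound the first entropy by one bit per slot and condition the second on $\bs x_{i'}$ as well. If user $i$ is early by $s$ and the corresponding $\delta$ lies in $\A_i^j$, then (\ref{good}) gives
\[
\int_0^\zeta p_i^j(\xi)\,\Gamma\big(p_{i'}^j(\xi+s)\big)\,d\xi\ge\lambda\zeta-o(1),\qquad0\le\zeta\le1 .
\]
Here we used that a shift by a fractional number of slots yields, up to $o(1)$, a convex combination of the two adjacent integer shifts, both of which are good.

Fix $0<h<\lambda D$. The inequality holds for all $s\in(0,h)$ outside a set of length $o(1)$, so we may average it over $(0,h)$. Pass to a subsequence along which $p_i^j\to p_i$ weak-$*$ in $L^\infty$ for both $i$. The averages $\frac1h\int_\xi^{\xi+h}p^j_{i'}$ are equicontinuous in $\xi$, so they converge uniformly. Therefore
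\[
\int_0^\zeta p_i(\xi)\,\Gamma\Big(\frac1h\int_\xi^{\xi+h}p_{i'}\Big)d\xi\ge\lambda\zeta .
\]
Choose a sequence $\zeta_l\to0$ along which $\zeta_l^{-1}\int_0^{\zeta_l}p_i\to\bar p_i$ for both $i$. Divide by $\zeta$ and let $\zeta\to0$ along this sequence. Then let $h\to0$ along the same sequence. We obtain $\bar p_i\Gamma(\bar p_{i'})\ge\lambda$ for $i=1,2$. Take $i$ with $\bar p_i\le\bar p_{i'}$. Since $\Gamma$ is decreasing, $\lambda\le\bar p_i\Gamma(\bar p_i)\le\lambda^*$.

\emph{2) One-sided additive channels.} We may assume $\nu>\frac12$ and $\epsilon^\circ(\lambda)<1$, so $\A_2^j$ is nonempty for large $j$. Place the slots of user~2 on $[0,1]$ in reverse order, with equal widths. Let $G_j$ be continuous, zero on $(-\infty,0]$ and constant on $[1,\infty)$, with slope
\[
\big(H(\bs y_{2,t}|\bs y_{2,<t},\bs\omega)-H(\bs z_2)\big)/C_0\in[0,1]
\]
on slot $t$. For $i=2$, (\ref{ub}) and (\ref{good}) give $G_j(\zeta)\ge\nu\zeta-o(1)$ on $[0,1]$.

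For $i=1$, bound the first entropy in (\ref{ub}) by $\log M$ per slot. Given $\bs\omega$, the word $\bs y_1-\bs x_1$ is independent of $\bs x_1$ and has the law of the outputs at Rx~2 in the same slots. Conditioning on all earlier outputs at Rx~2 can only reduce the second entropy. So for $\delta\in\A_1^j$ and $\sigma=\lambda\delta$,
\[
\nu\zeta-o(1)\le\zeta-G_j(\sigma+\zeta)+G_j(\sigma),\qquad0\le\zeta\le1 .
\]
Pass to a subsequence along which $G_j$ converges uniformly to a $1$-Lipschitz function $G$. Then $G(\zeta)\ge\nu\zeta$ on $[0,1]$, which forces $\nu\le1$ and settles the case $\nu>1$. The closed set
\[
\Sigma=\{\sigma:G(\sigma+\zeta)-G(\sigma)\le(1-\nu)\zeta\text{ for all }\zeta\in[0,1]\}
\]
contains $\pm1$ and every point that lies in infinitely many of the sets $\lambda\A_1^j$. Let $s_+$ and $s_-$ be the smallest nonnegative numbers with $s_+\in\Sigma$ and $-s_-\in\Sigma$. By Fatou's lemma,
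\[
\epsilon^\circ(\lambda)\ge\Pr(\lambda\bs\delta\notin\Sigma)\ge\tfrac12F(s_+)+\tfrac12F(s_-).
\]

Put $g(\xi)=G(\xi)-(1-\nu)\xi$ on $[0,1]$. Then $g(0)=0$, the slope of $g$ is at most $\nu$, and $g(\xi)\ge(2\nu-1)\xi$. The relations $s_+\in\Sigma$ and $-s_-\in\Sigma$ give, respectively,
\begin{equation}\label{two}
g(s_+)\ge g(1)\ge2\nu-1,\qquad g(\xi)\le(1-\nu)s_-\ \text{ for }0\le\xi\le1-s_- .
\end{equation}
The first implies $s_+\ge s_1$. The second, at $\xi=1-s_-$, implies $s_-\ge s_1$. If $s_-\ge s_2$, the proof is complete.

Otherwise $(1-\nu)s_-<2\nu-1$ and $s_-<\nu$. By (\ref{two}) we then have $s_+>1-s_-$ and
\[
\nu s_1=2\nu-1\le g(s_+)\le(1-\nu)s_-+\nu(s_+-1+s_-).
\]
Thus $s_+-s_1\ge(\nu-s_-)/\nu\ge s_2-s_-$. Since $F$ is nondecreasing and concave and $s_-\ge s_1$,
\[
F(s_+)-F(s_1)\ge F(s_1+s_2-s_-)-F(s_1)\ge F(s_2)-F(s_-).
\]
Hence $\epsilon^\circ(\lambda)\ge\frac12F(s_1)+\frac12F(s_2)$ in this case as well.

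\end{document}
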